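\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\NW}{NW}

\title{EF1 and Near-Optimal Nash Welfare\\ for Small Items Arriving in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible items arrive one at a time and are allocated irrevocably among a fixed number $n$ of agents with additive valuations. Suppose that the arrival order is uniformly random and that no item is worth more than a fraction $\delta$ of any agent's total value. The values are otherwise adversarial. We give an online algorithm that is told only the number of items, $\delta$, and a failure probability $\eta$. If $\delta$ is small enough in terms of $n$ and $\eta$, then with probability at least $1-\eta$ its final allocation is exactly envy-free up to one item (EF1) and loses at most a fraction $O_n(\delta\,\mathrm{polylog}(1/\delta)\,\eta^{-O(n)})$ of the best fractional Nash welfare.

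In particular, let $T$ items be drawn i.i.d.\ from an unknown distribution on $[0,1]^n$ whose means are at least a known positive constant. The distribution may correlate the agents and may depend on $T$. Then EF1 and $(1-\mathrm{polylog}(T)/T)$-Pareto efficiency can be achieved together with probability $1-o(1)$.

We also prove three impossibility results for two agents. For constant $\eta<1/8$, a loss of order $\delta$ is unavoidable. Without a bound on item size, EF1 fails with constant probability. Finally, exact Pareto efficiency forces envy of order $\sqrt T$ for a known distribution that depends on $T$.
\end{abstract}

\section{Introduction}

Consider dividing $T$ indivisible items among $n$ agents with additive values. When all items are available from the start, fairness is compatible with efficiency: some allocation is both Pareto efficient and envy-free up to one item (EF1)~\cite{CKMPSW}. A food bank that has to pass on each donation as it comes in cannot wait to compute such an allocation.

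Zeng and Psomas~\cite{ZP} studied how much of this guarantee survives online, and found two extremes. If an adversary fixes the sequence of items, no algorithm with sublinear envy is essentially more efficient than random allocation. If the items are i.i.d.\ from a known distribution, which has finite support and stays fixed as $T$ grows, then an online algorithm can be Pareto efficient and, with high probability, EF1.

Fixing the distribution is a strong assumption. It makes any two agents either exactly alike on the relevant items, or so different that the difference eventually outweighs all sampling noise. Agents who differ by tiny amounts, or on only a few items, are excluded. Zeng and Psomas ask what happens when the distribution may depend on $T$, and what happens for adversaries between their two extremes. Later work bounds the additive envy in such models. To our knowledge it does not reach EF1 for general valuations, even with efficiency ignored. The standard intermediate adversary chooses the items but not their order, which leads to our question: \emph{is a random arrival order enough to recover the offline guarantee?}

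\subsection{Our Contributions}

For a fixed number of agents and small items, the answer is almost yes. Call an instance \emph{$\delta$-small} if no item is worth more than a fraction $\delta$ of any agent's total value. Our main result (Theorem~\ref{thm:main}) is an algorithm that knows $T$ and $\delta$ and nothing else about the values. On every $\delta$-small instance in random order, with probability at least $1-\eta$, its final allocation is EF1 and has at least $1-\beta$ times the optimal fractional Nash welfare. Here
\[
\beta=O_n\bigl(\delta\cdot\mathrm{polylog}(1/\delta)\cdot\eta^{-O(n)}\bigr),
\]
and we assume that $\delta$ is small enough to make $\beta\le1$. The allocation is therefore $(1-\beta)$-Pareto efficient. For constant $n$ and $\eta$, the loss is the worth of polylogarithmically many items. Corollary~\ref{cor:iid} gives the consequence for unknown distributions that depend on $T$.

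Section~\ref{sec:lower} shows that the shape of this statement is forced, already for two agents. Exact Pareto efficiency requires envy of order $\sqrt T$, even for a known distribution, once that distribution may depend on $T$. So the positive result of~\cite{ZP} does not extend as it stands, but a very small concession in efficiency restores its fairness guarantee. For constant $\eta<1/8$ our loss is optimal up to a polylogarithmic factor. The assumption of small items cannot be dropped. Neither can the random order, since the hard instances of~\cite{ZP} are $O(1/T)$-small. Table~\ref{tab} collects the results.

The main obstacle to EF1 is an envy cycle. Offline, one gives each item to an unenvied agent and removes cycles by exchanging bundles~\cite{LMMS}. Online, bundles cannot be exchanged. A cycle of arbitrarily small envy can leave no agent unenvied, so additive bounds on envy do not help. Cycles never form if each item goes to an agent with the largest weighted value, for fixed weights. But an algorithm must depart from this rule, first to learn the weights and later to correct random fluctuations.

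Our structural result (Theorem~\ref{thm:cycles}) makes these departures harmless. During its main phase, the algorithm deliberately imitates every kind of departure that it makes at other times, at a much higher rate. It also gives each item to a higher-ranked agent far more often than to a lower-ranked one. Every event that pushes a cycle towards envy is then matched by a much likelier event that pushes it back by a comparable amount. The comparison is multiplicative, so it works however small or rare the differences between agents are. The imitation is cheap because the departures themselves have only a second-order cost in welfare.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{p{4cm}|p{5.2cm}|p{5.4cm}}
Setting & Possible & Impossible\\\hline
i.i.d., known fixed distribution with finite support & EF1 w.h.p.\ and PO \cite{ZP} & EF1 with certainty \cite{ZP}\\\hline
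i.i.d., unknown, depends on $T$, means $\ge$ a known constant & EF1 and $(1-\mathrm{polylog}(T)/T)$-PO with probability $1-o(1)$ (Cor.~\ref{cor:iid}) & PO and envy $o(\sqrt T)$ with constant probability (Thm.~\ref{thm:po})\\\hline
Random order, $\delta$-small & EF1 and $(1-\beta)$-PO with probability $1-\eta$ (Thm.~\ref{thm:main}) & EF1 and $(1-\delta/5)$-PO with probability above $7/8$ (Prop.~\ref{prop:delta})\\\hline
Non-adaptive adversary & Sublinear envy and ex-ante $\frac1n$-PO \cite{BKPP,ZP} & Sublinear envy and ex-ante $(\frac1n+\Omega(1))$-PO \cite{ZP}
\end{tabular}
\caption{Fairness and Pareto efficiency (PO) for fixed $n$. The new algorithm knows $T$, and the new impossibility results are for $n=2$.}\label{tab}
\end{table}

\subsection{Related Work and Roadmap}

Online envy minimization was introduced by Benad\`e et al.~\cite{BKPP}. For fixed distributions and independent agents, maximizing plain or weighted welfare is efficient and, under mild conditions, envy-free with high probability~\cite{DGKPS,BG}. Zeng and Psomas~\cite{ZP} handle correlated agents. From them we take the use of an Eisenberg--Gale solution as an online guide, and the observation that items can move along indifference edges at no cost. Our graph $H$ is an approximate version of their indifference graph.

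Online discrepancy methods give polylogarithmic envy without a fixed distribution, but they do not address efficiency~\cite{BJSS,ALS,KRR,HPVX}. The closest fairness result is due to Halpern, Psomas, Verma and Xie~\cite{HPVX}. When all $nT$ values are i.i.d.\ from one distribution on $[0,1]$, possibly depending on $T$, they obtain envy at most $c+1$ with probability $1-O(T^{-c/2})$. They suppress heavy envy cycles by maximizing welfare, and finish with a phase that ignores the arriving item's values and favors agents with few items. Our last phase adapts that plan. Their failure probability is smaller than ours and they need no bound on item size. We obtain exact EF1, allow arbitrary differences and correlations between agents, and need only a random order.

On the efficiency side, Gao, Peysakhovich and Kroer~\cite{GPK} converge to a market equilibrium under unknown i.i.d.\ arrivals, with envy $\tilde O(\sqrt T)$. Yang, Kumar and Kroer~\cite{YKK} show that a greedy rule has average Nash welfare regret $\tilde O(1/T)$ in that model. Our result shows that a loss of this order is compatible with EF1. In adversarial order and without a bound on item size, even approximate EF1 cannot be achieved with probability close to one~\cite{CL,CTW}.

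We use three further known tools: learning prices over doubling intervals~\cite{AWY}, turning the absence of positive envy cycles into payments by longest paths~\cite{Ara,HS}, and the bounded total sensitivity of linear functions~\cite{LS}.

\paragraph{Roadmap.} Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:upper} gives the algorithm and analyzes it using the structural result, which is proved in Section~\ref{sec:cycles}. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:concl} concludes. Three routine lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

There is a set $\N$ of $n\ge2$ agents and a set $\G$ of $T$ items. Agent $i$ has value $v_{it}\ge0$ for item $t$, and $v_i(S)=\sum_{t\in S}v_{it}$. The instance is \emph{$\delta$-small} if $v_i(\G)>0$ and $v_{it}\le\delta\,v_i(\G)$ for all $i,t$. An allocation is a partition $A=(A_1,\dots,A_n)$ of the items. A fractional allocation $x$ has $x_{jt}\ge0$ and $\sum_jx_{jt}=1$, and we write $v_i(x_j)=\sum_tv_{it}x_{jt}$.

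\paragraph{Adversary Models.} A \emph{random-order} adversary fixes an instance, and its items arrive in uniformly random order. The algorithm sees the values of each item on arrival and must allocate it at once. An \emph{i.i.d.} adversary fixes a distribution $D$ of value vectors, which may depend on $T$. Given the multiset of i.i.d.\ items, their order is uniform, so the first adversary is the stronger one.

\paragraph{Known $T$ and Time Stamps.} The algorithm knows $T$. It draws $T$ independent uniform points of $[0,1]$ and attaches the $k$-th smallest to the $k$-th arrival. The items of $\G$ then have independent uniform \emph{stamps}. We write $t\in I$ if the stamp of $t$ lies in the interval $I$. The \emph{history at time $s$} consists of the items in $[0,s]$, their stamps, and the random choices made for them. Given this history, the other stamps are independent and uniform on $(s,1]$.

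\paragraph{Fairness and Efficiency.} For the current bundles let $E_{ij}=v_i(A_j)-v_i(A_i)$. Agent $i$ \emph{envies} $j$ if $E_{ij}>0$, and the envy of $A$ is $\max_{i,j}E_{ij}$. An allocation is \emph{EF1} if, whenever $i$ envies $j$, some $t\in A_j$ has $v_{it}\ge E_{ij}$. It is \emph{Pareto efficient} if no allocation helps some agent and hurts none. As in~\cite{ZP}, it is \emph{$\alpha$-Pareto efficient} if no allocation gives every agent more than $1/\alpha$ times her utility. The Nash welfare is $\NW(x)=(\prod_iv_i(x_i))^{1/n}$, and $X^*$ is a fractional allocation that maximizes it. If $\NW(A)\ge\alpha\NW(X^*)$, then $A$ is $\alpha$-Pareto efficient.

Our algorithm is invariant under rescaling an agent's values, so its analysis assumes that $v_i(\G)=1$ and $v_{it}\le\delta$. Let $\lambda^*_i=1/v_i(X_i^*)$. By the optimality conditions of the Eisenberg--Gale program~\cite{EG}, $X^*$ gives each item $t$ only to agents who maximize $\lambda_i^*v_{it}$. Hence $\sum_t\max_i\lambda^*_iv_{it}=n$ and $1\le\lambda_i^*\le n$. For positive weights $\lambda$ and a fractional allocation $x$, define
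\[
\loss_\lambda(x)=\sum_{t}\sum_ax_{at}\Bigl(\max_b\lambda_bv_{bt}-\lambda_av_{at}\Bigr),\qquad
d_i(x)=\lambda_i^*v_i(x_i)-1,\qquad \dev(x)=\|d(x)\|_2 .
\]
We write $\loss$ for $\loss_{\lambda^*}$. The function $\loss$ is linear, $\dev$ is convex, and
\begin{equation}\label{eq:loss}
\loss(x)=-\sum_id_i(x),\qquad |\loss_\lambda(x)-\loss(x)|\le2\|\lambda-\lambda^*\|_1 .
\end{equation}

\section{When EF1 and Efficiency are Compatible}\label{sec:upper}

\begin{theorem}\label{thm:main}
For every $n\ge2$ there is a constant $C_n$ with the following property. Let $\delta,\eta\in(0,1/2]$ satisfy
\[
\beta:=C_n\,\delta\,\bigl(\log_2(1/\delta)\bigr)^{51}\,\eta^{-(34n+51)}\le1 .
\]
There is an online algorithm, given only $n,T,\delta,\eta$, such that on every $\delta$-small instance in random order, with probability at least $1-\eta$, the final allocation $A$ is EF1 and satisfies $\NW(A)\ge(1-\beta)\NW(X^*)$.
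\end{theorem}

We have not tried to optimize the exponents.

\begin{corollary}\label{cor:iid}
Let $T$ items be drawn i.i.d.\ from any distribution on $[0,1]^n$ under which every agent's mean value is at least $\mu$, where $\mu T$ is large enough in terms of $n$. An online algorithm given only $n,T,\mu$ outputs, with probability at least $1-2/\log(\mu T)$, an allocation that is EF1 and $\bigl(1-(\log\mu T)^{O(n)}/(\mu T)\bigr)$-Pareto efficient.
\end{corollary}

\begin{proof}
By a Chernoff bound, the instance is $2/(\mu T)$-small except with probability $ne^{-\mu T/8}$. Condition on the multiset of items and apply Theorem~\ref{thm:main} with $\eta=1/\log(\mu T)$.
\end{proof}

\paragraph{Parameters.} Let $C_0$ be a sufficiently large constant depending on $n$. In Sections~\ref{sec:upper} and~\ref{sec:cycles} and the appendix, constants hidden in $O(\cdot)$ depend on $n$ only, and not on $C_0$. Put
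\[
L=\log_2(1/\delta),\qquad M=C_0L/\eta,\qquad Q=(C_0/\eta)^2,\qquad R=M^3(2Q)^n,
\]
\[
\Delta=M\delta,\qquad\gamma=R^{-4},\qquad\zeta=\sqrt{\Delta/\gamma},\qquad\sigma=M^2\zeta/\gamma,\qquad\varepsilon=M^2\Delta .
\]
We choose $C_n$ so that $\beta=\delta R^{17}$. The assumption $\beta\le1$ gives
\[
\zeta\le R^{-6},\qquad\sigma\le1/R,\qquad\varepsilon\le\zeta^2 .
\]
It helps to think of $M,Q,R$ as large constants, of $\zeta$ and $\sigma$ as roughly $\sqrt\delta$, and of $\varepsilon$ as roughly $\delta$.

\paragraph{Schedule.} Time is divided into four phases.
\begin{itemize}
\item Phase I is $[0,\gamma]$. Choose $K$ so that $s_0=2^{-K}\gamma\in[M\Delta,2M\Delta)$, and let $s_k=2^ks_0$. \emph{Epoch} $0$ is $[0,s_0]$, and epoch $k$ is $(s_{k-1},s_k]$ for $1\le k\le K$. Let $\ell_k$ be the length of epoch $k$.
\item Phase II is $(\gamma,1-\xi-\varepsilon]$, with $\xi$ as defined next.
\item Phase III is $(1-\xi-\varepsilon,1-\varepsilon]$. Let $B_r=2^{-r}M\zeta$, and let $J$ be least with $B_J\le M\Delta$. The phase consists of \emph{rounds} $r=0,\dots,J-1$ of lengths $h_r=n^3B_r$. Its total length is $\xi\le2n^3M\zeta$.
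\item Phase IV is $(1-\varepsilon,1]$.
\end{itemize}
We have $1\le K,J\le L$, and Phase II has length at least $1/2$. A \emph{block} is an epoch, Phase II, or a round. Every block has length at least $M\Delta$.

\subsection{Warm-up: Learning a Policy from a Sample}

A map from items to agents is \emph{simple} if the recipient of $t$ is a function of the outcomes of at most $n^2$ fixed tests of the form $v_{at}\ge c\,v_{bt}$, with $c>0$. A \emph{policy} is a probability distribution over simple maps. To run a policy, we draw a map afresh for each item. We identify a policy with the fractional allocation of $\G$ that it induces.

An \emph{offer scheme} $m$ gives, for each item $t$, a distribution $(m_S(t))_S$ over nonempty sets $S\subseteq\N$, with $m_\N(t)\ge1/2$. The \emph{trivial} scheme has $m_\N(t)=1$. A fractional allocation \emph{respects} $m$ if it can be obtained by dividing, for all $t$ and $S$, a fraction $m_S(t)$ of item $t$ among the members of $S$.

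A \emph{ranking rule} for $m$ is given by positive weights $\lambda$ and a distribution over priority orders of the agents. For item $t$ it independently draws $S$ from $m(t)$ and a priority order. It gives the item to the agent $a\in S$ with the largest $\lambda_av_{at}$, breaking ties by priority. On any set of items, a ranking rule maximizes $\lambda$-weighted welfare among allocations that respect $m$. A ranking rule for the trivial scheme is a policy.

\begin{lemma}\label{lem:fit}
Let $m$ be an offer scheme, and suppose that each agent values some item in $[0,s]$. There is a ranking rule $x$ for $m$ whose weights satisfy $\frac{\lambda_i}{s}\sum_{t\in[0,s]}v_{it}x_{it}=1$ for all $i$.
\end{lemma}

We call this rule \emph{fitted on $[0,s]$}. If the hypothesis fails, the algorithm uses an arbitrary ranking rule for $m$ in its place.

In each block the algorithm will run a policy determined by the history at the start of the block. For any such algorithm we have the following.

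\begin{lemma}\label{lem:conc}
There is an event $\Ev$ of probability $1-O(1/M)$ on which the following hold for all $i,j$.
\begin{enumerate}
\item[(a)] If $I$ is a block, Phase IV, or a prefix $[0,s_k]$, then every policy $x$ satisfies
\[
\Bigl|\sum_{t\in I}v_{it}x_{jt}-|I|\,v_i(x_j)\Bigr|\le\sqrt{\Delta|I|}.
\]
In particular, $|I|/2\le\sum_{t\in I}v_{it}\le2|I|$.
\item[(b)] If policy $x$ is run in block $I$, then agent $i$'s value for the items given to $j$ in $I$ is within $2\sqrt{\Delta|I|}$ of $|I|\,v_i(x_j)$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}. The next one shows that a sampling error $\theta$ costs only $\theta^2$ in welfare.

\begin{lemma}\label{lem:acc}
Assume $\Ev$. Let $x$ be a policy that is the ranking rule for $m$ fitted on $[0,s]$, where $s\in\{s_0,\dots,s_K\}$. Let $\lambda$ be its weights and let $\theta=\sqrt{\Delta/s}$. Then:
\begin{enumerate}
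\item[(a)] $1/2\le\lambda_i\le4n$, \ $\lambda_iv_i(x_i)=1\pm O(\theta)$, \ and $\|\lambda-\lambda^*\|_1=O(\dev(x)+\theta)$;
\item[(b)] $\lambda_iv_i(x_j)\le1+O(\theta)+\loss_\lambda(x)$ for all $i,j$;
\item[(c)] $\loss(x)+\dev(x)^2=O\bigl(\loss(x')+\dev(x')^2+\theta^2\bigr)$ for every $x'$ that respects $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each agent values the sample between $s/2$ and $2s$, so $\lambda_i\ge1/2$. The weighted welfare of $x$ on the sample is $ns$. Giving agent $i$ everything that is offered to $\N$ yields at least $\lambda_is/4$, so $\lambda_i\le4n$. By Lemma~\ref{lem:conc}(a), $\lambda_iv_i(x_i)=1+\theta_i$ with $|\theta_i|\le4n\theta\le1/2$. Write $d_i=d_i(x)$. Then $1/(8n)\le1+d_i\le n$ and
\[
\frac{\lambda_i}{\lambda_i^*}-1=\frac{\theta_i-d_i}{1+d_i}.
\]
This proves (a). Part (b) follows from $\lambda_iv_i(x_j)\le\sum_tx_{jt}\max_b\lambda_bv_{bt}\le\lambda_jv_j(x_j)+\loss_\lambda(x)$.

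For (c), write $d_i'=d_i(x')$. On all of $\G$, the $\lambda$-weighted welfare of $x$ is at least that of $x'$. This says that $\sum_i(\lambda_i/\lambda_i^*)(d_i-d_i')\ge0$. By~\eqref{eq:loss},
\[
\loss(x)-\loss(x')=-\sum_i(d_i-d_i')\le\sum_i\frac{(d_i-d_i')(\theta_i-d_i)}{1+d_i}\le\sum_i\frac{\theta_i^2+d_i'^2-d_i^2}{2(1+d_i)} .
\]
The last step is the inequality $(d_i-d_i'-\theta_i)^2\ge0$. Now move the terms $d_i^2$ to the left.
\end{proof}

\subsection{The Algorithm}

\paragraph{Phase I: learn.} In epoch $0$ run the uniform policy $X^0$. In epoch $k\ge1$ run the ranking rule $X^k$ for the trivial scheme, fitted on $[0,s_{k-1}]$.

Write $Y=X^K$ and let $\nu$ be its weights. Let $H$ be the directed graph of pairs $(i,j)$, $i\ne j$, with
\[
\frac{2\nu_i}{\gamma}\sum_{t\in[0,\gamma/2]}v_{it}Y_{jt}\ge1-\sigma .
\]
These are the pairs for which $i$ is nearly indifferent between her share and $j$'s. Let $Y^{ij}$ be the policy that follows $Y$ but hands $j$'s items to $i$. Define a policy $\pi$ and a number $\omega$ by
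\begin{equation}\label{eq:pi}
\omega\pi=\sum_{k=0}^K\ell_kX^k+\xi\Bigl(Y+\sum_{(i,j)\in H}Y^{ij}\Bigr)+n\varepsilon X^0,
\end{equation}
where $\omega$ is the sum of the coefficients. Then $\omega\le2\gamma$. The three terms cover what the algorithm may do in Phases I, III and IV.

\paragraph{Phase II: allocate the bulk.} For nonempty $S\ne\N$ let
\begin{equation}\label{eq:m}
m_S(t)=MQ^{|S|}\,\omega\sum_{b\in S}\pi_{bt},
\end{equation}
and give the remaining probability to $\N$. Run the ranking rule $x$ for $m$, fitted on $[0,\gamma]$. From now on $x$ and $\lambda$ denote this rule and its weights.

To see that this is well defined, let $\kappa=M\sum_{S\ni b,\,S\ne\N}Q^{|S|}$, which does not depend on $b$ and is at most $R$. The probabilities~\eqref{eq:m} sum to $\kappa\omega\le2R\gamma\le1/2$, so $m$ is an offer scheme. The rule $x$ is also a policy. Indeed, we can first draw a simple map $g$ from $\pi$, a set $S_b$ for each agent $b$, and a priority order, and then give $t$ to the top-ranked member of $S_{g(t)}$. This uses at most $2\binom n2$ tests.

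\paragraph{Phase III: cancel the fluctuations.} At the start of round $r$, look for numbers $f_{ij}\in[0,n^2B_r]$, equal to zero outside $H$, such that $z_i=\sum_jf_{ij}-\sum_jf_{ji}$ satisfies
\begin{equation}\label{eq:flow}
z_i-z_j\ge\lambda_iE_{ij}\qquad\text{for all }(i,j)\in H .
\end{equation}
If there are none, set $f=0$. For each item of the round, draw a \emph{label} $j$ from $Y$. Give the item to agent $i$ with probability $f_{ij}/h_r$, and to $j$ with the remaining probability. This is again a policy.

\paragraph{Phase IV: finish.} Give each item to the unenvied agent who has received the fewest items in this phase, breaking ties by index. If every agent is envied, give it to agent $1$.

\medskip
Call agent $b$ \emph{eligible} for item $t$ if $t$ arrives in Phase IV, or if $t$ arrives in Phase III with a label $j$ such that $j=b$ or $(b,j)\in H$. After Phase II, items go only to eligible agents. By~\eqref{eq:pi}, given the history at time $\gamma$, every item $t$ that has not yet arrived satisfies
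\begin{equation}\label{eq:elig}
\Pr[b\text{ is eligible for }t]\le2\varepsilon+2\xi\Bigl(Y_{bt}+\sum_{j:(b,j)\in H}Y_{jt}\Bigr)\le2\omega\pi_{bt}.
\end{equation}

The purpose of the offer scheme is the following structural result, proved in Section~\ref{sec:cycles}.

\begin{theorem}\label{thm:cycles}
With probability $1-O(\eta/C_0)$ the following holds at every moment from the end of Phase II onwards: every directed cycle $C$ on the agents has $\sum_{(i,j)\in C}\lambda_iE_{ij}\le0$.
\end{theorem}

Call this event $\Ev'$. On $\Ev'$ there is no envy cycle during Phases III and IV.

\subsection{From Acyclic Envy to EF1}

We first record what Phase I learns, assuming $\Ev$. For $k\ge1$ we have $\ell_k=s_{k-1}$, so Lemma~\ref{lem:acc} with $x'=X^*$ gives
\begin{equation}\label{eq:epoch}
\loss(X^k)+\dev(X^k)^2=O(\Delta/\ell_k),\qquad v_i(X^k_j)-v_i(X^k_i)\le O\bigl(\sqrt{\Delta/\ell_k}\bigr).
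\end{equation}
The lengths $\ell_k$ grow geometrically, so $\sum_k\sqrt{\Delta\ell_k}=O(\zeta)$. Since $\ell_K=\gamma/2$, we also have $\|\nu-\lambda^*\|_1=O(\zeta)$. Lemmas~\ref{lem:conc}(a) and~\ref{lem:acc}, with $\sigma\ge M^2\zeta$, give
\begin{equation}\label{eq:Y}
\begin{aligned}
\nu_iv_i(Y_j)&\le1+O(\zeta)&&\text{for all }i,j,\\
\nu_iv_i(Y_j)&\ge1-2\sigma&&\text{if $i=j$ or }(i,j)\in H,\\
v_i(Y_j)-v_i(Y_i)&\le-\sigma/(8n)&&\text{if $i\ne j$ and }(i,j)\notin H .
\end{aligned}
\end{equation}

The next lemma shows that the offer scheme costs little welfare and creates little envy.

\begin{lemma}\label{lem:bulk}
On $\Ev$ we have $\omega\loss(\pi)=O(R^5\zeta^2)$, $\loss(x)+\dev(x)^2=O(R^6\zeta^2)$, and $\|\lambda-\lambda^*\|_1=O(R^3\zeta)$. Moreover, $v_i(x_j)-v_i(x_i)\le O(\zeta)$ for all $i,j$.
\end{lemma}

\begin{proof}
For $(i,j)\in H$, \eqref{eq:epoch} and~\eqref{eq:Y} give
\[
\loss(Y^{ij})=\loss(Y)+\lambda_j^*v_j(Y_j)-\lambda_i^*v_i(Y_j)=O(\sigma).
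\]
Both $\loss$ and $\dev$ are always $O(1)$. Summing over the terms of~\eqref{eq:pi}, and using $M^3\le R$,
\[
\omega\loss(\pi)=O(s_0+K\Delta+\xi\sigma+\varepsilon)=O(R^5\zeta^2),\qquad
\omega\dev(\pi)=O(s_0+\zeta+\xi+\varepsilon)=O(M\zeta).
\]
The allocation $x'=\kappa\omega\pi+(1-\kappa\omega)X^*$ respects $m$: out of the offer to a proper subset $S$, give $MQ^{|S|}\omega\pi_{bt}$ to each $b\in S$, and divide the offer to $\N$ as $X^*$ does. We have $\loss(x')=O(R^6\zeta^2)$ and $\dev(x')=O(RM\zeta)$. Lemma~\ref{lem:acc}(c) and (a), with $\theta=\zeta$, give the second and third bounds.

The rule $x$ loses $\lambda$-weighted welfare only on offers to proper subsets $S$. There the recipient has weighted value at least that of every $b\in S$. So by~\eqref{eq:loss},
\[
\loss_\lambda(x)\le\kappa\omega\loss_\lambda(\pi)\le R\,\omega\loss(\pi)+4R\gamma\|\lambda-\lambda^*\|_1=O(R^6\zeta^2+R^4\gamma\zeta)=O(\zeta).
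\]
The last claim now follows from Lemma~\ref{lem:acc}(a) and (b).
\end{proof}

Phase III reduces the envy from order $\zeta$ to below $\varepsilon$. It relies on the following fact, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:flow}
Let $B>0$. Suppose that the edge weights $\lambda_iE_{ij}$ on $H$ are at most $B$ and that no directed cycle of $H$ has positive weight. Then~\eqref{eq:flow} has a solution $f$, supported on $H$, with $0\le f_{ij}\le n^2B$.
\end{lemma}

\begin{lemma}\label{lem:three}
On $\Ev\cap\Ev'$, all pairs satisfy $E_{ij}\le2\varepsilon/M$ at the start of Phase IV.
\end{lemma}

\begin{proof}
Sum Lemma~\ref{lem:conc}(b) over the epochs and Phase II, using~\eqref{eq:epoch} and Lemma~\ref{lem:bulk}. At the end of Phase II, all pairs have $E_{ij}\le O(\zeta)$. If $i\ne j$ and $(i,j)\notin H$, we use~\eqref{eq:Y} for epoch $K$ and get
\[
E_{ij}\le O(\zeta)-\frac{\gamma\sigma}{16n}=O(\zeta)-\frac{M^2\zeta}{16n}.
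\]
The items of Phase III are worth at most $2\xi=O(M\zeta)$ to each agent, so these pairs still have $E_{ij}<0$ when it ends.

For pairs in $H$, we show by induction that $\lambda_iE_{ij}\le B_r$ after $r$ rounds. This holds for $r=0$ because $B_0=M\zeta$. If it holds for some $r<J$, then $\Ev'$ and Lemma~\ref{lem:flow} show that round $r$ finds a solution $f$. Multiplied by $h_r$, the share of agent $i$ under that round's policy is
\[
\Bigl(h_r-\sum_kf_{ki}\Bigr)Y_i+\sum_jf_{ij}Y_j .
\]
The coefficients are nonnegative and sum to $h_r+z_i=O(B_r)$. Since $\|\lambda-\nu\|_1=O(R^3\zeta)=O(\sigma)$, \eqref{eq:Y} shows that $\lambda_iv_i(Y_k)\le1+O(\sigma)$ for every $k$. It also shows that $\lambda_iv_i(Y_k)\ge1-O(\sigma)$ for every $Y_k$ that occurs in $i$'s own share. By Lemma~\ref{lem:conc}(b), the round therefore increases $\lambda_iE_{ij}$ by at most
\[
z_j-z_i+O\bigl(\sigma B_r+\sqrt{\Delta B_r}\bigr).
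\]
By~\eqref{eq:flow} and $B_r>M\Delta$, the new value is at most $O(\sigma+M^{-1/2})B_r\le B_{r+1}$. After the last round, $E_{ij}\le2B_J\le2M\Delta=2\varepsilon/M$.
\end{proof}

\begin{lemma}\label{lem:four}
The probability that $\Ev\cap\Ev'$ holds and the final allocation is not EF1 is $O(1/M)$.
\end{lemma}

\begin{proof}
On $\Ev'$ every item of Phase IV goes to an unenvied agent. If $j$ receives such an item, then removing her last item removes all envy towards her. So it suffices to show that every agent receives an item in Phase IV.

Condition on the history at time $1-\varepsilon$. It determines the set of remaining items, and these arrive in uniformly random order. Let $T'$ be their number and $V_i$ their value to agent $i$. By Lemmas~\ref{lem:conc} and~\ref{lem:three}, we need only consider histories with $V_i\ge\varepsilon/2$ and $E_{ij}\le2\varepsilon/M$ for all $i,j$.

Fix $i\ne j$. Let $a_s$ be $i$'s value for the $s$-th remaining item, divided by $V_i$. Then $\sum_sa_s=1$ and $a_s\le\alpha:=2/M^3$, so $T'\ge1/\alpha$. Let $\chi_s$ be $1$ if this item goes to $j$, $-1$ if it goes to $i$, and $0$ otherwise. The value of $\chi_s$ is determined before the item is seen. We claim that
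\begin{equation}\label{eq:mart}
\E\max_{r\le T'/2}\Bigl|\sum_{s\le r}\chi_s\bigl(a_s-1/T'\bigr)\Bigr|\le3\sqrt\alpha .
\end{equation}
Let $\bar a_s$ be the mean of $a_s$ given the earlier items. The sums of $\chi_s(a_s-\bar a_s)$ form a martingale with second moment at most $\sum_s\E a_s^2\le\alpha$. By Doob's inequality they contribute at most $2\sqrt\alpha$. Next,
\[
\bar a_s-\frac1{T'}=\frac{(s-1)/T'-\sum_{u<s}a_u}{T'-s+1}.
\]
The numerator has mean zero. Its variance is at most $\alpha$, because draws without replacement have nonpositive covariances. So $\E|\bar a_s-1/T'|\le2\sqrt\alpha/T'$ for $s\le T'/2$, and~\eqref{eq:mart} follows.

Let $c_i$ be the number of items that $i$ has received so far in this phase. By~\eqref{eq:mart} and Markov's inequality, with probability $1-O(1/M)$ all pairs satisfy
\[
\frac{E_{ij}}{V_i}\le\frac{c_j-c_i}{T'}+\frac1{4n^2}
\]
throughout the first $\lfloor T'/2\rfloor$ steps. In that case, $i$ can envy $j$ only if $c_i<c_j+T'/(4n^2)$.

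Suppose that some agent $j$ receives nothing in these steps. On $\Ev'$, at each step we can follow envy edges backwards from $j$ to an unenvied agent, whose count is then less than $T'/(4n)$. So every recipient has count less than $T'/(4n)$ when she is chosen. At most $T'/4+n<\lfloor T'/2\rfloor$ items are then allocated in these steps, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to bound the Nash welfare. The quantity $\loss(A)$ is a sum of nonnegative terms, one for each item. Given the history at the start of epoch $k$, the expected contribution of that epoch is at most $2\ell_k\loss(X^k)$. Given the history at time $\gamma$, the expected contribution of all later items is at most $\loss(x)+2\omega\loss(\pi)$, by~\eqref{eq:elig}. Apply Markov's inequality to these $K+2$ contributions. Except with probability $(K+2)/M=O(\eta/C_0)$,
\[
\loss(A)\le M\bigl(\loss(x)+4\omega\loss(\pi)\bigr).
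\]
On $\Ev$ this is $O(MR^6\zeta^2)$, by Lemma~\ref{lem:bulk}. Also on $\Ev$, Lemma~\ref{lem:conc} gives
\[
\dev(A)\le\sum_k\ell_k\dev(X^k)+\dev(x)+O(\zeta+\xi+\varepsilon)=O(R^3\zeta),
\]
which is at most $1/2$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,
\[
n\ln\frac{\NW(A)}{\NW(X^*)}=\sum_i\ln\bigl(1+d_i(A)\bigr)\ge-\loss(A)-\dev(A)^2\ge-O(M^2R^{10}\delta)\ge-\beta .
\]
Hence $\NW(A)\ge(1-\beta)\NW(X^*)$. Together with Lemma~\ref{lem:conc}, Theorem~\ref{thm:cycles} and Lemma~\ref{lem:four}, the total failure probability is $O(\eta/C_0)\le\eta$.
\end{proof}

\section{Preventing Envy Cycles}\label{sec:cycles}

We now prove Theorem~\ref{thm:cycles}. The proof uses neither the event $\Ev$ nor the smallness of the items. This matters because the \emph{differences} between agents may be concentrated on a few items even when the values are not.

There are $O(1)$ directed cycles on $\N$, so fix one, $C$. For $b\in C$ let $b^-$ be its predecessor. Write $y_{at}=\lambda_av_{at}$ and $w_{bt}=|y_{b^-t}-y_{bt}|$. The weight of the cycle is
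\begin{equation}\label{eq:W}
W=\sum_{b\in C}\lambda_{b^-}E_{b^-b}=\sum_{b\in C}\ \sum_{t\in A_b}\bigl(y_{b^-t}-y_{bt}\bigr).
\end{equation}
We show that the negative terms from Phase II outweigh all the positive terms.

\subsection*{Higher Ranks Are Much Likelier}

\begin{lemma}\label{lem:mono}
For all $a,b,t$ we have $x_{bt}\ge MQ\,\omega\pi_{bt}$, and $y_{at}>y_{bt}$ implies $x_{at}\ge Qx_{bt}$.
\end{lemma}

\begin{proof}
The first bound comes from the offer to $\{b\}$. For the second, fix the priority order. If $b$ wins an offer to $S$, then $a\notin S$, and $a$ wins an offer to $S\cup\{a\}$. It suffices to check that $m_{S\cup\{a\}}(t)\ge Qm_S(t)$. If $S\cup\{a\}\ne\N$, this follows from~\eqref{eq:m}. Otherwise $Qm_S(t)\le MQ^n\omega\le1/2\le m_\N(t)$.
\end{proof}

\subsection*{Decoupling the Sample from the Weights}

The items of Phase I contribute to $W$, and they also determine $\lambda$. To remove this dependence we compare them with later items, for all weights at once.

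\begin{lemma}\label{lem:sens}
Let $(p_t)_{t\in F}$ be a finite family of vectors in $\mathbb R^2$. Let $P$ be a random subset of $F$ that contains each element with probability at most $q$. With probability at least $1-4q$,
\[
\sum_{t\in P}|\langle u,p_t\rangle|\le\sum_{t\in F\setminus P}|\langle u,p_t\rangle|\qquad\text{for all }u\in\mathbb R^2 .
\]
\end{lemma}

\begin{proof}
Let $\|u\|=\sum_{t\in F}|\langle u,p_t\rangle|$. We find $c_t\ge0$ with $\sum_tc_t\le2$ and $|\langle u,p_t\rangle|\le c_t\|u\|$ for all $u$. This is immediate if the vectors lie on a line through the origin. Otherwise $\|\cdot\|$ is a norm. Choose $u_1,u_2$ of norm one that maximize $|\det(u_1,u_2)|$. By Cramer's rule, the coordinates of any $u$ in this basis have absolute value at most $\|u\|$. So we may take $c_t=|\langle u_1,p_t\rangle|+|\langle u_2,p_t\rangle|$. By Markov's inequality, $\sum_{t\in P}c_t\le1/2$ with probability at least $1-4q$. The left side of the claim is then at most $\|u\|/2$.
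\end{proof}

Let $P_{kb}$ be the set of items given to $b$ in epoch $k$. For the analysis only, and independently for each $k$, assign each item that arrives after time $\gamma$ to an agent drawn from $X^k$, and mark it with probability $M\ell_k\le1$. Let $Z_{kb}$ be the set of marked items assigned to $b$ in this way.

Condition on the history at the start $s$ of epoch $k$. Independently, each item $t$ that has not arrived falls in $P_{kb}$ with probability $\ell_kX^k_{bt}/(1-s)$, and in $Z_{kb}$ with $M(1-\gamma)$ times that probability. The two sets are disjoint. So, given $P_{kb}\cup Z_{kb}$, each of its members lies in $P_{kb}$ with probability at most $2/M$. Apply Lemma~\ref{lem:sens} to $p_t=(v_{b^-t},v_{bt})$ and take a union bound over $k$ and $b$. Except with probability $O(L/M)=O(\eta/C_0)$, whatever the value of $\lambda$,
\begin{equation}\label{eq:ghost}
\sum_{t\in P_{kb}}w_{bt}\le\sum_{t\in Z_{kb}}w_{bt}\qquad\text{for all $k$ and all }b\in C .
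\end{equation}

\subsection*{Matching Charges to Gains}

\begin{proof}[Proof of Theorem~\ref{thm:cycles}]
Condition on the history at time $\gamma$, which fixes $\pi$, $x$ and $\lambda$. We do not condition on~\eqref{eq:ghost}. From here on, $t$ ranges over the items that have not yet arrived. For $b\in C$, place a \emph{charge} of size $w_{bt}$ on the pair $(t,b)$:
\begin{enumerate}
\item once for each $k$ with $t\in Z_{kb}$;
\item once if $b$ is eligible for $t$;
\item once if $t$ is given to $b$ in Phase II and $y_{bt}<y_{b^-t}$.
\end{enumerate}
Let the \emph{gain} $g_t$ be $\max\{y_{at}-y_{a^-t},0\}$ if $t$ is given to some $a\in C$ in Phase II, and $0$ otherwise. The gains are independent. If~\eqref{eq:ghost} holds, then by~\eqref{eq:W}, at every moment from the end of Phase II onwards,
\[
W\le(\text{total size of the charges})-\sum_tg_t .
\]
It suffices to show that the right side is positive with probability $O(Q^{-1/2})=O(\eta/C_0)$.

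\smallskip
\emph{Claim.} If $w_{bt}>0$, there is an $a\in C$ such that $y_{at}-y_{a^-t}\ge w_{bt}/n$ and the expected number of charges on $(t,b)$ is at most $2x_{at}/Q$.

\smallskip
By~\eqref{eq:pi}, \eqref{eq:elig} and Lemma~\ref{lem:mono}, the expected number of charges of the first two kinds is at most $(M+2)\omega\pi_{bt}\le2x_{bt}/Q$. If $y_{bt}>y_{b^-t}$, there is no charge of the third kind, and we take $a=b$. Otherwise, walk backwards along $C$ from $b^-$ until the value of $y$ is first at most $y_{bt}$. This happens within $n$ steps, and the value falls by at least $w_{bt}$ in total. So some step, from $a$ to $a^-$, has $y_{at}>y_{bt}$ and $y_{at}-y_{a^-t}\ge w_{bt}/n$. The expected number of charges is at most $2x_{bt}/Q+x_{bt}\le2x_{bt}$, which is at most $2x_{at}/Q$ by Lemma~\ref{lem:mono}. This proves the claim.

\smallskip
Comparing expectations is not enough, since the expected gain could come from very unlikely events. We therefore truncate. For $z>0$ let $\phi_z(u)=\min\{u/z,1\}$ and $\psi(z)=\sum_t\E\phi_z(g_t)$. Let $\Gamma_z$ be the sum of $\phi_z$ over the sizes of all charges. Item $t$ is given to $a$ in Phase II with probability at least $x_{at}/2$, and $\phi_z(u)\le n\phi_z(u/n)$. By the claim, each pair $(t,b)$ contributes at most $(4n/Q)\,\E\phi_z(g_t)$ to $\E\Gamma_z$. Hence
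\begin{equation}\label{eq:trunc}
\E\Gamma_z\le\frac{4n^2}{Q}\,\psi(z)\qquad\text{for every }z>0 .
\end{equation}

Suppose first that $\psi(z)<\sqrt Q$ for all $z$. Take $z$ below every positive $w_{bt}$. Then $\Gamma_z$ counts the charges of positive size, and by~\eqref{eq:trunc} there are none, except with probability $4n^2/\sqrt Q$.

Otherwise, since $\psi$ is continuous and tends to $0$ as $z\to\infty$, there is a $z$ with $\psi(z)=\sqrt Q$. By~\eqref{eq:trunc}, $\Gamma_z<1$ except with probability $4n^2/\sqrt Q$. When $\Gamma_z<1$, no charge is truncated and the charges total less than $z$. The sum $\sum_t\phi_z(g_t)$ has independent terms in $[0,1]$ and mean $\sqrt Q$, so its variance is at most $\sqrt Q$. By Chebyshev's inequality it is at least $1$ except with probability $O(Q^{-1/2})$. When it is at least $1$, the gains total at least $z$, and so they exceed the charges.
\end{proof}

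\section{When EF1 and Efficiency are Incompatible}\label{sec:lower}

All results in this section are for two agents and hold for randomized algorithms that know $T$. We first show that exact efficiency is lost once the distribution may depend on $T$.

\begin{theorem}\label{thm:po}
For every even $T$ there is a finitely supported distribution $D$ on $[1/2,1]^2$ such that the following holds for every $B\ge0$ and every online algorithm, even one that knows $D$. On $T$ i.i.d.\ items from $D$, the probability that the output is Pareto efficient and has envy at most $B$ is $O\bigl((B+\log T)/\sqrt T\bigr)$.
\end{theorem}

\begin{proof}
Let $v_{1t}=1$ and $v_{2t}=1-U_t/T$, where $U_t$ is uniform on $\{1/T^2,2/T^2,\dots,1\}$. We may assume that $T$ is large and $B\le\sqrt T$. Envy at most $B$ implies that $|A_2|$ is within $(B+1)/2$ of $T/2$. Pareto efficiency implies $U_s\le U_t$ for all $s\in A_2$ and $t\in A_1$. Otherwise, swapping the two items would help agent $2$ and leave agent $1$ indifferent.

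After $T/2$ items, let $a$ be the largest $U_t$ held by agent $2$, or $0$ if there is none. Let $b$ be the smallest held by agent $1$, or $1$ if there is none. For the output to be Pareto efficient we need $a\le b$, every item with $U_t<a$ must go to agent $2$, and every item with $U_t>b$ must go to agent $1$.

No item of the first half lies strictly between $a$ and $b$. Except with probability $O(1/T)$, the first half meets every subinterval of $[0,1]$ of length $30\ln T/T$, and then $b-a=O(\log T/T)$. In that case, except with further probability $O(1/T)$, only $O(\log T)$ later items have $U_t\in[a,b]$.

If $a<1/4$, then $A_2$ contains only items with $U_t\le0.3$. If $a>3/4$, then $A_2$ contains all items with $U_t\le3/4$. Except with exponentially small probability, both cases contradict the bound on $|A_2|$. So suppose that $a\in[1/4,3/4]$, and condition on the first half of the run. The number of later items with $U_t<a$ is binomial and takes any given value with probability $O(1/\sqrt T)$. It determines $|A_2|$ up to $O(\log T)$, so it must lie in a given interval of length $O(B+\log T)$.
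\end{proof}

Next, the loss in Theorem~\ref{thm:main} must be at least linear in $\delta$.

\begin{proposition}\label{prop:delta}
Let $T\ge12$ be a multiple of $4$ and let $\delta=2/T$. For every online algorithm there is a $\delta$-small instance such that, in random order, the output is both EF1 and $(1-\delta/5)$-Pareto efficient with probability at most $7/8$.
\end{proposition}

\begin{proof}
Take $T/4$ items with values $(1,1)$ and $3T/4$ items with values $(1/2,2)$. Take also the mirror image of this instance. Both are $\delta$-small, and in both the first item is $(1,1)$ with probability $1/4$. By symmetry, assume that the algorithm gives such a first item to agent $2$ with probability at least $1/2$, and use the first instance.

EF1 implies $v_1(A_1)\ge5T/16-1/2>T/4$, so agent $1$ holds an item $(1/2,2)$. If agent $2$ holds an item $(1,1)$, swapping the two raises the utilities by $1/2$ and $1$. The utilities are below $T$ and $2T$ respectively, so both grow by a factor greater than $1+\delta/4\ge1/(1-\delta/5)$.
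\end{proof}

Finally, some bound on item size is needed even for EF1 alone. The proof embeds a short adaptive example, of the kind used by He et al.~\cite{HPPZ}, in an i.i.d.\ sequence. A similar embedding appears in~\cite{ZP}.

\begin{proposition}\label{prop:large}
For every multiple $T\ge12$ of $3$ there is a distribution under which every online algorithm violates EF1 on $T$ i.i.d.\ items with probability at least $2^{-12}$.
\end{proposition}

\begin{proof}
Give probability $1/T$ to each of $(1,1)$, $(2,1/2)$, $(1/2,2)$ and $(2,2)$, and the rest to $(0,0)$. Split the sequence into thirds. A given third has no nonzero item with probability at least $1/16$. It has exactly one, of a prescribed type, with probability $\frac13(1-4/T)^{T/3-1}\ge1/16$.

Suppose that the only nonzero item of the first third is $(1,1)$, and by symmetry that agent $1$ receives it. Suppose that the only one in the second third is $(2,1/2)$. If agent $1$ receives this as well, EF1 fails when the last third has no nonzero item. Otherwise the agents envy each other. EF1 then fails when the only nonzero item of the last third is $(2,2)$, whoever receives it.
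\end{proof}

\section{Conclusion and Future Directions}\label{sec:concl}

For a fixed number of agents and small items, the conflict between envy and efficiency found in~\cite{ZP} is almost entirely due to the adversary's control of the order. With a random order and a known horizon, an algorithm can with high probability end exactly EF1 while losing a fraction $\delta\,\mathrm{polylog}(1/\delta)$ of the Nash welfare. The loss cannot be reduced to zero.

\paragraph{Computation.} The algorithm fits $O(\log(1/\delta))$ ranking rules. Each fit is an Eisenberg--Gale program with at most $2^nT$ goods, followed by a linear program over the $n!$ priority orders. Each round of Phase III solves a linear program with at most $n^2$ variables. The constants in our analysis are far too large for Theorem~\ref{thm:main} to apply at practical sizes.

\paragraph{Future directions.} Our bound on the loss is exponential in $n$, because the probabilities in Lemma~\ref{lem:mono} fall geometrically with rank. Is a polynomial dependence possible? Can the failure probability be polynomially small in $\delta$ while the loss stays $\delta\,\mathrm{polylog}(1/\delta)$? We also do not know whether the knowledge of $T$ or of $\delta$ can be dispensed with.

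\begin{thebibliography}{99}\small
\bibitem{AWY} S. Agrawal, Z. Wang, and Y. Ye. A dynamic near-optimal algorithm for online linear programming. \emph{Operations Research}, 62(4), 2014.
\bibitem{ALS} R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In \emph{STOC}, 2021.
\bibitem{Ara} E. Aragones. A derivation of the money Rawlsian solution. \emph{Social Choice and Welfare}, 12(3), 1995.
\bibitem{BG} Y. Bai and P. G\"olz. Envy-free and Pareto-optimal allocations for agents with asymmetric random valuations. In \emph{IJCAI}, 2022.
\bibitem{BJSS} N. Bansal, H. Jiang, S. Singla, and M. Sinha. Online vector balancing and geometric discrepancy. In \emph{STOC}, 2020.
\bibitem{BKPP} G. Benad\`e, A. M. Kazachkov, A. D. Procaccia, and C.-A. Psomas. How to make envy vanish over time. In \emph{EC}, 2018.
\bibitem{CKMPSW} I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, and J. Wang. The unreasonable fairness of maximum Nash welfare. In \emph{EC}, 2016.
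\bibitem{CL} T. Chen and J. Long. Randomized online fair division: High-probability and expected realized fairness. arXiv:2609.23577, 2026.
\bibitem{CTW} S. Cohen, N. Teh, and M. Wooldridge. Online fair division under an oblivious adversary. arXiv:2609.28333, 2026.
\bibitem{DGKPS} J. P. Dickerson, J. Goldman, J. Karp, A. D. Procaccia, and T. Sandholm. The computational rise and fall of fairness. In \emph{AAAI}, 2014.
\bibitem{EG} E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. \emph{Annals of Mathematical Statistics}, 30(1), 1959.
\bibitem{GPK} Y. Gao, A. Peysakhovich, and C. Kroer. Online market equilibrium with application to fair division. In \emph{NeurIPS}, 2021.
\bibitem{HPVX} D. Halpern, A. Psomas, P. Verma, and D. Xie. Online envy minimization and multicolor discrepancy: Equivalences and separations. arXiv:2502.14624, 2025.
\bibitem{HS} D. Halpern and N. Shah. Fair division with subsidy. In \emph{SAGT}, 2019.
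\bibitem{HPPZ} J. He, A. D. Procaccia, A. Psomas, and D. Zeng. Achieving a fairer future by changing the past. In \emph{IJCAI}, 2019.
\bibitem{KRR} J. Kulkarni, V. Reis, and T. Rothvoss. Optimal online discrepancy minimization. In \emph{STOC}, 2024.
\bibitem{LS} M. Langberg and L. J. Schulman. Universal $\varepsilon$-approximators for integrals. In \emph{SODA}, 2010.
\bibitem{LMMS} R. J. Lipton, E. Markakis, E. Mossel, and A. Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.
\bibitem{YKK} Z. Yang, R. Kumar, and C. Kroer. Online generalized-mean welfare maximization: Achieving near-optimal regret from samples. arXiv:2602.10469, 2026.
\bibitem{ZP} D. Zeng and A. Psomas. Fairness-efficiency tradeoffs in dynamic fair division. In \emph{EC}, 2020. arXiv:1907.11672.
\end{thebibliography}

\appendix
\section{Missing Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:fit}}

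Consider the fractional allocations of the items in $[0,s]$ that respect $m$. Their utility vectors, divided by $s$, form a polytope. It contains a positive vector because $m_\N(t)\ge1/2$. Let $\hat u$ maximize $\sum_i\ln u_i$ over the polytope, and put $\lambda_i=1/\hat u_i$. By first-order optimality, $\hat u$ maximizes $\sum_i\lambda_iu_i$. So it comes from an allocation that divides each offer $(t,S)$ among the members of $S$ with the largest $\lambda_av_{at}$. Call such allocations \emph{tight}.

For a priority order $\rho$, let $u^\rho$ be the vector of the tight allocation that breaks all ties by $\rho$. We need to show that $\hat u$ is a convex combination of the $u^\rho$. If it is not, some $c\in\mathbb R^n$ has $\sum_ic_i\lambda_i\hat u_i>\sum_ic_i\lambda_iu_i^\rho$ for all $\rho$. But the agents tied for an offer have the same nonnegative weighted value. So the order by decreasing $c_i$ maximizes $\sum_ic_i\lambda_iu_i$ over tight allocations, offer by offer. This is a contradiction.\qed

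\subsection{Proof of Lemma~\ref{lem:conc}}

By averaging, it suffices to prove (a) for simple maps. For each pair $(a,b)$, sort the items by decreasing $v_{at}/v_{bt}$, treating the ratio as infinite when $v_{bt}=0$. The items that pass a test $v_{at}\ge c\,v_{bt}$ form a prefix of this list. Give item $t$ the weight $\sum_iv_{it}\le n\delta$, so that the total weight is $n$. Cut each list into at most $1/\delta+1$ consecutive pieces of weight at most $2n\delta$.

Given a simple map, round each of its prefixes down to a boundary between pieces. This changes the map on items of total weight at most $2n^3\delta$. It therefore changes the difference in (a) by at most $4n^3\delta\le\frac12\sqrt{\Delta|I|}$. There are only $2^{O(L)}$ rounded maps, and they depend only on the instance.

For a fixed rounded map $x$, the sum $\sum_{t\in I}v_{it}x_{jt}$ has independent terms in $[0,\delta]$, mean $|I|v_i(x_j)$, and variance at most $\delta|I|$. Since $|I|\ge\Delta=M\delta$, Bernstein's inequality bounds the probability of a deviation above $\frac12\sqrt{\Delta|I|}$ by $2e^{-M/12}$. Take a union bound over the rounded maps, the $O(L)$ intervals and the pairs $i,j$. As $M\ge C_0L$, the total is $O(1/M)$. The last sentence of (a) follows by taking a constant map.

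For (b), condition on all stamps and on the random choices made before block $I$. This fixes the policy $x$, and the recipients within the block are independent. If $\sum_{t\in I}v_{it}\le2|I|$, then $i$'s value for the items given to $j$ has mean $\sum_{t\in I}v_{it}x_{jt}$ and variance at most $2\delta|I|$. By Bernstein's inequality it is within $\sqrt{\Delta|I|}$ of its mean, except with probability $2e^{-M/5}$. A union bound over blocks and pairs, together with (a), proves (b).\qed

\subsection{Proof of Lemma~\ref{lem:flow}}

Let $z_i^0$ be the largest weight of a walk in $H$ that starts at $i$, including the empty walk. There is no positive cycle, so $0\le z_i^0\le nB$, and $z^0$ satisfies the inequalities in~\eqref{eq:flow}. Let $z$ be the vector of least Euclidean norm that satisfies them. Then $\|z\|_1\le\sqrt n\,\|z^0\|_2\le n^2B$.

The KKT conditions give multipliers $f_{ij}\ge0$, for $(i,j)\in H$, with $z_i=\sum_jf_{ij}-\sum_jf_{ji}$. Subtracting flow around directed cycles does not change $z$, so we may assume that the support of $f$ is acyclic. Then $f$ decomposes into paths of total value $\|z\|_1/2$, and so every $f_{ij}\le n^2B$.\qed

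\end{document}
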